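# On the Number of Linear Systems Needed to Solve Monotone Variational Inequality Problems with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods replace a variational inequality with linear constraints by a sequence of linear systems. We ask how many systems are needed. Let the constraints be $Ax\ge b$, where $A\in R^{m\times n}$ has rows of norm at most one and some feasible point has norm at most $D$. We seek a point that violates no constraint by more than $\delta\le D$ and has gap at most $\epsilon$ against the feasible points of norm at most $D$. For a monotone mapping on $R^n$ with $L$-Lipschitz Jacobian, we give a deterministic algorithm that needs $(D/\delta)^{2/3}+(LD^3/\epsilon)^{2/5}$ linear systems, up to logarithmic factors. It solves no constrained subproblem and needs no bound on the multipliers. Conversely, every deterministic method that accesses $A$ only through products and exact solutions of arbitrarily weighted normal equations needs $\Omega(\min\{n,\sqrt{m/\log m},(D/\delta)^{2/3}\})$ such operations in the worst case. For affine mappings this bound is attained up to logarithmic factors. For randomized methods with inexact linear solves, we prove a lower bound of order $(D/\delta)^{1/2}$ on problems of size polynomial in $D/\delta$ and the reciprocal solver tolerance.

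**Key words:** Decomposition algorithms, Linear systems, Lower complexity bounds, Monotone mappings, Variational inequality problems

## 1. Introduction

Let $f$ be a continuous monotone mapping of $R^n$ into itself. We study the problem VI$(f,S)$ of finding $x^*\in S$ with

$$f(x^*)^\top(z-x^*)\ge0\quad\forall z\in S,\qquad S=\{x\in R^n\mid Ax\ge b\},$$

where the rows $a_i^\top$ of $A\in R^{m\times n}$ have norm at most one. Sign restrictions and equalities can be written in this form, so it covers the usual models of traffic and spatial price equilibrium.

The augmented Lagrangian methods that go back to Gabay and Mercier [8] solve another variational inequality at each iteration. Han and Lo [10] showed that this can be avoided. The only subproblem in their algorithm is the linear system

$$(G_k+\mu_kI)(\tilde x^k-x^k)=A^\top y^k-f(x^k),$$

where $G_k$ is positive semidefinite and $y^k$ estimates the multiplier. They proved global convergence, but no rate. In their experiments, the algorithm took more iterations than a Newton method with constrained subproblems, but less time. This raises a basic question: *how many linear systems does it cost to dispense with constrained subproblems?*

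To include penalty, active set and interior point methods in the question, we admit all systems

$$(G+A^\top WA+\nu I)d=q, \tag{1}$$

where $G$ is positive semidefinite, $W$ is nonnegative and diagonal, and $\nu>0$. Let $D$ be the radius of the region of interest, $\delta$ the permitted violation of each constraint, and $\epsilon$ the permitted gap.

Several upper bounds are known. First-order methods have bounds proportional to the reciprocal of the accuracy [17], and their primal–dual versions usually involve the size of a multiplier; see, for example, [22]. Barrier methods use only linear systems, but their bounds grow polynomially with the size of the problem [14, 15, 18]. Recently, the anchoring idea of Halpern [9] has led to second-order methods with the optimal exponent $2/5$ [5, 11, 23, 24]. These leave the constraints inside their subproblems.

The closest upper bound is that of Carmon et al. [3]. They accelerate minimization over small balls, and solve $\ell_\infty$ regression with about $(D/\delta)^{2/3}$ linear systems. Their argument needs an objective function, which an asymmetric equilibrium problem does not have.

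Less is known about lower bounds. The one in [3] concerns oracles that describe a function near a given point, whereas (1) may involve all constraints at once. Those in [1, 21] concern specified classes of interior point methods. Kornowski and Shamir [13] proved a deterministic lower bound with exponent $2/3$ for matrix games accessed through products with $A$ and $A^\top$, and this exponent is attained when auxiliary problems are solved free of charge [12]. Their model does not include linear solves.

This paper proves three results.

1. If $f$ has an $L$-Lipschitz Jacobian, then $(D/\delta)^{2/3}+(LD^3/\epsilon)^{2/5}$ approximate solves of (1) suffice, up to logarithmic factors (Theorem 4.3). The dimension does not enter, and $m$ and the magnitude of $f$ enter only logarithmically.
2. A deterministic method that accesses $A$ through products and exact solves of (1) needs order $\min\{n,\sqrt{m/\log m},(D/\delta)^{2/3}\}$ operations merely to become nearly feasible (Theorem 5.2). For affine $f$, this determines the complexity up to logarithmic factors. In particular, no deterministic choice of weights in this model improves the exponent in the $\sqrt m$ bound of interior point methods.
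3. If the systems are solved inexactly, randomized methods need order $(D/\delta)^{1/2}$ operations on problems of polynomial size (Theorem 5.5).

To our knowledge, the last two are the first polynomial lower bounds for linear inequalities that allow arbitrary weights in (1).

Section 2 states the assumptions and the model of computation. Section 3 describes the algorithm, and Section 4 bounds its cost. Section 5 proves the lower bounds, and Section 6 discusses what remains open.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_P=(x^\top Px)^{1/2}$, $\mathbf 1$ for the vector of ones, and $\Pi_X$ for the orthogonal projector onto a subspace $X$. Positive semidefinite matrices need not be symmetric.

Throughout, $\epsilon>0$ and $0<\delta\le D$. We call $(A,b)$ *admissible* if $\|a_i\|\le1$ for all $i$ and $S$ contains a point of norm at most $D$.

**DEFINITION 2.1.** A point $x$ is an $(\epsilon,\delta)$-solution if

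$$Ax\ge b-\delta\mathbf 1,\qquad f(x)^\top(z-x)\ge-\epsilon\quad\text{for all }z\in S\text{ with }\|z\|\le D.$$

If $S$ lies in the ball of radius $D$, the second condition bounds the usual gap function.

**ASSUMPTION 2.2.** The mapping $f$ is continuous and monotone on $R^n$, and $\|f(x)\|\le M$ for $\|x\|\le4D$. At each $x$, a positive semidefinite matrix $G(x)$ is available with

$$\|f(x+d)-f(x)-G(x)d\|\le L_1\|d\|+\tfrac12L_2\|d\|^2\qquad\forall d\in R^n. \tag{2}$$

If $\nabla f$ is Lipschitz, take $G=\nabla f$ and $L_1=0$. If $f$ itself is Lipschitz, one may take $G=0$ and $L_2=0$. For affine $f$, both constants vanish.

**DEFINITION 2.3.** A *call* is a product $Ax$, a product $A^\top y$, or a solve of (1). With $P=A^\top WA+\nu I$, a solve has *accuracy* $\eta$ if its answer satisfies

$$\|(G+P)d-q\|_{P^{-1}}\le\eta\|q\|_{P^{-1}}.$$

A *method* knows all the data except $A$, which it accesses only through calls. It may choose $x,y,G,W,\nu,q$ by any computation on earlier answers. Products are exact.

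The lower bounds use two known results. The first is the coherence-reducing reweighting lemma of Cohen et al.

**LEMMA 2.4** ([6]). *Let $\mathcal Z$ be a subspace of $R^p$ of dimension at most $k$, and let $\alpha>0$. There is a diagonal matrix $Q$ with entries in $[0,1]$, at most $k/\alpha$ of them different from one, such that all diagonal entries of $\Pi_{Q\mathcal Z}$ are at most $\alpha$.*

**LEMMA 2.5** ([7]). *For $p\ge k$ and $t>0$, all singular values of a $p\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$. A standard Gaussian vector in $R^p$ has norm at most $\sqrt p+t$ with probability at least $1-e^{-t^2/2}$.*

## 3. The Proximal Algorithm

In this section and the next, $(A,b)$ is admissible and Assumption 2.2 holds. Put

$$Y=\frac{2(\epsilon+11MD)}{\delta},\qquad \tau=\frac{\delta}{2\log(2mY\delta/\epsilon)},\qquad s_i(x)=\frac{b_i-a_i^\top x-\delta/2}{\tau}.$$

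Using the smoothing function of Chen and Mangasarian [4], define

$$\varphi(x)=Y\tau\sum_{i=1}^m\log(1+e^{s_i(x)}),\qquad F=f+\nabla\varphi.$$

Then $F$ is monotone, $\|\nabla\varphi\|\le mY$, and $\|\nabla^2\varphi\|\le mY/\tau$. Moreover,

$$\nabla^2\varphi(x)=A^\top W(x)A,\qquad W(x)_{ii}=\frac Y\tau\,\frac{e^{s_i(x)}}{(1+e^{s_i(x)})^2}.$$

The logarithm of $e^s/(1+e^s)^2$ is 1-Lipschitz. This gives the stability property familiar from [2, 3]:

$$e^{-\|d\|/\tau}\nabla^2\varphi(x)\preceq\nabla^2\varphi(x+d)\preceq e^{\|d\|/\tau}\nabla^2\varphi(x). \tag{3}$$

**ALGORITHM 3.1.** An anchored method with linear subproblems.

**Step 0.** Set $x^0=0$, $k=0$, and

$$K=\max\Big\{2,\Big(\frac D\tau\Big)^{2/3},\frac{800L_1D^2}{\epsilon},\Big(\frac{L_2D^3}{\epsilon}\Big)^{2/5}\Big\},\qquad\theta=\frac1K,\qquad r=\frac{D}{80K^{3/2}},$$

$$\omega_j=\frac{D(1-\theta)^{-j}}{M+mY}\quad(j\ge0),\qquad N=\Big\lceil K\log\frac{4D^2}{\epsilon\omega_0}\Big\rceil,\qquad\zeta=\frac{\theta D}{\sqrt N}.$$

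**Step 1.** If $F(x^k)^\top x^k+D\|F(x^k)\|\le\epsilon/2$, stop and return $x^k$.

**Step 2.** Set $h^k=\omega_kF(x^k)$, $\lambda_k=1/(\theta\omega_{k+1})$, and

$$c^k=(1-\theta)x^k-\theta h^k,\qquad E_k(x)=F(x)+\lambda_k\big(x-(1-\theta)x^k\big).$$

Set $x:=c^k$ and $\nu:=\max\{\lambda_k,\|E_k(c^k)\|/r\}$.

**Step 3.** Solve

$$\big(G(x)+A^\top W(x)A+\nu I\big)d=-E_k(x)-(\nu-\lambda_k)(x-c^k)$$

with accuracy $1/10$, and set $x:=x+d$.

**Step 4.** If $\|E_k(x)\|\le\lambda_k\zeta$, set $x^{k+1}=x$, increase $k$ by one, and go to Step 1. Otherwise set

$$s=\frac{r}{2(r+\|x-c^k\|)},\qquad \nu:=\max\Big\{\lambda_k,\frac{\nu}{1+s}\Big\},$$

and go to Step 3.

Besides its linear system, each pass uses $O(1)$ evaluations and products and $O(m+n)$ scalar operations.

The outer iteration is a constant-weight form of the anchored prediction schemes of [11, 23, 24]. Its steps may have length of order $D/K$, but the prediction $c^k$ is on average within $O(D/K^{3/2})$ of the next iterate. The inner loop pays only for this prediction error.

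The mapping $F$ need not have a zero. The stopping test is justified directly.

**LEMMA 3.2.** *If $\|x\|\le10D$ and $x$ passes the test in Step 1, then $x$ is an $(\epsilon,\delta)$-solution.*

*Proof.* Let $z\in S$ and $\|z\|\le D$. The test gives $F(x)^\top(x-z)\le\epsilon/2$. Also,

$$\varphi(z)\le mY\tau e^{-\delta/(2\tau)}=\frac{\epsilon\tau}{2\delta}\le\frac\epsilon2.$$

By convexity of $\varphi$,

$$f(x)^\top(x-z)+\varphi(x)\le F(x)^\top(x-z)+\varphi(z)\le\epsilon.$$

Since $\varphi\ge0$, the gap condition holds. Monotonicity gives $f(x)^\top(x-z)\ge f(z)^\top(x-z)\ge-11MD$. Hence, for every $i$,

$$Y(b_i-a_i^\top x-\delta/2)\le\varphi(x)\le\epsilon+11MD=Y\delta/2. \qquad\square$$

As $E_k$ is continuous and strongly monotone, it has a unique zero $\bar x^k$. Write $\pi_k=\|\bar x^k-c^k\|$.

**LEMMA 3.3.** *If $\lambda_k\ge K\epsilon/(8D^2)$, then the number of systems solved in iteration $k$ is*

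$$O\Big(\Big(1+\frac{\pi_k}{r}\Big)\log\Big(2+\frac{\|E_k(c^k)\|}{\lambda_kr}+\frac{mY}{\tau\lambda_k}+\frac r\zeta\Big)\Big).$$

*Proof.* Omit the index $k$. For $\nu\ge\lambda$, the choice of $K$ gives

$$r\le\tau/10,\qquad L_1\le\nu/100,\qquad L_2r\le\nu/10.$$

Define

$$R_\nu(x)=E(x)+(\nu-\lambda)(x-c),\qquad P=\nabla^2\varphi(x)+\nu I,\qquad\Delta(x,\nu)=\nu^{-1/2}\|R_\nu(x)\|_{P^{-1}}.$$

Suppose that $\Delta=\Delta(x,\nu)\le r$ on entering Step 3. Since $\|d\|_P^2\le d^\top(G(x)+P)d$,

$$\|d\|_P\le1.1\sqrt\nu\,\Delta,\qquad\|d\|\le1.1\Delta.$$

The vector $R_\nu(x+d)$ is the sum of the error of the linear solve, the remainder in (2), and the linearization remainder of $\nabla\varphi$. By (2) and (3),

$$\nu^{-1/2}\|R_\nu(x+d)\|_{P^{-1}}\le\big[0.1+1.1(0.01+0.055)+1.1(e^{0.11}-1)\big]\Delta\le0.3\Delta.$$

Evaluating $P$ at $x+d$ increases this norm by a factor of at most $e^{0.055}$. Therefore

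$$\Delta(x+d,\nu)\le\Delta(x,\nu)/3. \tag{4}$$

Initially $\Delta(c,\nu)\le\|E(c)\|/\nu\le r$. When Step 4 replaces $\nu$ by $\nu'$, the new matrix $P'$ satisfies $P'\succeq(\nu'/\nu)P$. Thus

$$\Delta(x,\nu')\le\frac{\nu}{\nu'}\Delta(x,\nu)+\Big(\frac\nu{\nu'}-1\Big)\|x-c\|\le(1+s)\frac r3+s\|x-c\|\le r.$$

So (4) applies at every pass.

Let $x(\nu)$ be the zero of $R_\nu$. Monotonicity of $E$ gives $(x(\nu)-c)^\top(x(\nu)-\bar x)\le0$, whence $\|x(\nu)-c\|\le\pi$. From a point with $\Delta\le r/3$, repeating Step 3 with $\nu$ fixed would converge to $x(\nu)$ along a path of length less than $r$, by (4). In Step 4 we therefore have

$$\|x-c\|\le\pi+r,\qquad s\ge\frac{r}{4r+2\pi}.$$

Consequently $\nu$ falls from its initial value $\nu_0$ to $\lambda$ within $1+(8+4\pi/r)\log(\nu_0/\lambda)$ passes. After that, each pass divides $\Delta$ by at least three, and

$$\|E(x)\|\le\lambda\sqrt{1+mY/(\tau\lambda)}\;\Delta(x,\lambda).$$

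The assertion follows. $\square$

## 4. Global Complexity

Two lemmas control the outer iteration. Put

$$V_k=(h^k)^\top x^k+\tfrac12\|h^k\|^2.$$

**LEMMA 4.1.** *Whenever $x^{k+1}$ is generated,*

$$V_{k+1}+\tfrac14\|h^{k+1}-h^k\|^2\le V_k+D^2/N.$$

*Proof.* The test in Step 4 says that

$$x^{k+1}=(1-\theta)x^k-\theta h^{k+1}+\theta\xi,\qquad\|\xi\|\le D/\sqrt N. \tag{5}$$

This can be written in two ways:

$$x^{k+1}-x^k=-\theta(x^k+h^{k+1}-\xi),\qquad(1-\theta)(x^{k+1}-x^k)=-\theta(x^{k+1}+h^{k+1}-\xi).$$

Since $\omega_k=(1-\theta)\omega_{k+1}$, monotonicity of $F$ gives

$$\big((1-\theta)h^{k+1}-h^k\big)^\top(x^{k+1}-x^k)\ge0.$$

Use the first identity in the term containing $h^k$, and the second in the other term. We obtain

$$V_{k+1}+\tfrac12\|h^{k+1}-h^k\|^2\le V_k+\xi^\top(h^{k+1}-h^k).$$

The last term is at most $\|\xi\|^2+\frac14\|h^{k+1}-h^k\|^2$. $\square$

**LEMMA 4.2.** *The algorithm stops at an index $k^*\le N$, and $\|x^{k^*}\|\le10D$. For $k<k^*$,*

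$$\lambda_k\ge\frac{K\epsilon}{8D^2},\qquad\|h^k\|\le3D,\qquad\|c^k\|\le4D.$$

*Moreover, $\sum_{k<k^*}\pi_k\le22\theta D\sqrt N$.*

*Proof.* Suppose that $k\le N$ and that $x^k$ has been generated and fails the stopping test. Then $(h^k)^\top x^k>\omega_k\epsilon/2-D\|h^k\|$. Since $V_0\le D^2/2$, Lemma 4.1 yields

$$\frac{\omega_k\epsilon}{2}+\frac12(\|h^k\|-D)^2+\frac14\sum_{j<k}\|h^{j+1}-h^j\|^2<2D^2. \tag{6}$$

Thus $\omega_k<4D^2/\epsilon$. This implies $k<N$ and, as $\omega_{k+1}\le2\omega_k$, the bound on $\lambda_k$. By Lemma 3.3 the next iterate is generated. Induction now shows that the algorithm stops with $k^*\le N$.

For $k<k^*$, (6) also gives $\|h^k\|\le3D$. Induction in (5) then gives $\|x^k\|\le4D$, and hence $\|c^k\|\le4D$. By strong monotonicity, $\|x^{k+1}-\bar x^k\|\le\zeta$ and

$$\|\bar x^k-x^k\|\le\frac{\|E_k(x^k)\|}{\lambda_k}=\theta\Big\|\frac{h^k}{1-\theta}+x^k\Big\|\le10\theta D.$$

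It follows that $\|x^{k^*}\|\le10D$. Since $\|x^k-c^k\|\le7\theta D$, we also get $\pi_k\le17\theta D$.

We use this last bound only for the final iteration. For the others, (5) gives $\pi_k\le\theta\|h^{k+1}-h^k\|+2\zeta$. By (6) at $k=k^*-1$ and the Cauchy–Schwarz inequality,

$$\sum_{k<k^*}\pi_k\le\theta D\sqrt{8N}+2N\zeta+17\theta D\le22\theta D\sqrt N. \qquad\square$$

Let

$$\ell=\log\Big(2+m+\frac D\delta+\frac{MD+L_1D^2+L_2D^3}{\epsilon}\Big).$$

**THEOREM 4.3.** *Let $(A,b)$ be admissible and let Assumption 2.2 hold. Algorithm 3.1 returns an $(\epsilon,\delta)$-solution after*

$$O\Big(\ell^3\Big[\Big(\frac D\delta\Big)^{2/3}+\frac{L_1D^2}{\epsilon}+\Big(\frac{L_2D^3}{\epsilon}\Big)^{2/5}\Big]\Big)$$

*linear solves of accuracy $1/10$. The same bound holds for products with $A$ and $A^\top$ and for evaluations of $f$ and $G$. The implied constant is absolute.*

*Proof.* The output is correct by Lemmas 3.2 and 4.2. We have $K\le N=O(K\ell)$ and

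$$\|E_k(c^k)\|\le M+mY+3\lambda_k\theta D.$$

Together with the lower bound on $\lambda_k$, this shows that the logarithm in Lemma 3.3 is $O(\ell)$. Furthermore,

$$\sum_{k<k^*}\Big(1+\frac{\pi_k}{r}\Big)\le N+1760\sqrt{KN}=O(K\ell).$$

The total is $O(K\ell^2)$. It remains to use $D/\tau=O(\ell D/\delta)$. $\square$

## 5. Lower Bounds

The results of this section use only the requirement $Ax\ge b-\delta\mathbf 1$. They therefore hold for every fixed $f$, including $f=0$.

### 5.1. Deterministic methods

We construct the matrix while the method runs, as in Nemirovsky's resisting oracle [16] and in [13]. For hidden orthonormal vectors $v_j$ and $t_j=v_j^\top x$, the main constraints are approximately

$$t_0\ge6T,\qquad t_j-t_{j-1}\ge-1\quad(j=1,\dots,T).$$

One linear solve would reveal this whole chain. We therefore accompany each link by a constraint on $t_j+t_{j-1}$, scaled so that the two cancel each other's coupling in the current normal equations. Small corrections in the other rows conceal both from earlier calls. The next lemma supplies these corrections. We write $g(l)$ for the $l$th entry of $g$, and $e_i$ for the unit vectors.

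**LEMMA 5.1.** *Let $\mathcal Z\subset R^m$ be a subspace of dimension at most $2T$, let $J$ be a set of at least $m/3$ indices, and put $\alpha=24T/m$. There are $J'\subset J$ with $|J'|\ge m/4$ and vectors $g_i$, $i\in J'$, supported on $J$, such that*

$$e_i-g_i\perp\mathcal Z,\qquad\|g_i\|_\infty\le\alpha,\qquad\|g_i\|^2\le\alpha,\qquad\sum_{i\in J'}g_i(l)^2\le\alpha\quad\text{for all }l.$$

*Proof.* Apply Lemma 2.4 to the restriction $\mathcal Z_J$ of $\mathcal Z$ to the coordinates in $J$. Let $\Pi=\Pi_{Q\mathcal Z_J}$ and $J'=\{i\mid Q_{ii}=1\}$. At most $m/12$ indices are lost. Put $g_i=Q\Pi e_i$. Then $e_i-g_i=Q(I-\Pi)e_i$ is orthogonal to $\mathcal Z$. The estimates follow from $\Pi_{li}^2\le\Pi_{ll}\Pi_{ii}$ and $\sum_l\Pi_{li}^2=\Pi_{ii}$. $\square$

**THEOREM 5.2.** *Let $T\ge1$ and $m\ge3$ be integers, and suppose that*

$$n\ge2T+1,\qquad m\ge4800\,T^2\log m,\qquad D/\delta\ge43\,T^{3/2}.$$

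*For every deterministic method making fewer than $T$ calls, with exact solves, there is an admissible $(A,b)$ on which its output violates $Ax\ge b-\delta\mathbf 1$.*

*Proof.* Number the rows $0,\dots,m-1$, and put $\hat b=(6T,-1,\dots,-1)^\top$. We construct a matrix $B$ and take $A=B/5$ and $b=\delta\hat b$. Divide the output by $5\delta$ and call the result $x$. It suffices to ensure that:

- the rows of $B$ have norm at most five;
- $Bz\ge\hat b$ for some $z$ with $\|z\|\le6T\sqrt{T+1}$;
- $Bx\ge\hat b-\mathbf 1$ fails.

Every call is a special case of the following operation. Given a positive definite $H$, a nonnegative diagonal $W$, and vectors $q,y$, return $d$ and $Bd$, where

$$Hd+B^\top(WBd-y)=q. \tag{7}$$

Adding calls if necessary, assume that there are exactly $T$, and that the last has $d=x$. Note that $\alpha=24T/m\le1/(200T)$.

*Construction.* Fix a unit vector $v_0$ and put $B_0=e_0v_0^\top$. Initially all rows except row $0$ are *free*; each round will remove two of them. Before round $j$ we have a matrix $B_{j-1}$ of rank at most $j$ and vectors $z_1,\dots,z_{j-1}$. Let the $j$th call have data $H,W,q,y$, and set

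$$\mathcal Z=\operatorname{span}\{z_1,\dots,z_{j-1},y\}+\operatorname{range}(WB_{j-1}).$$

Its dimension is at most $2T$. Sort the free rows by their weights in $W$, and divide them into a lighter and a heavier half, separated by a weight $w$. Each half has at least $m/3$ rows. Apply Lemma 5.1 to both.

For an index $i=i_j$ in the set $J'$ of the lighter half, put

$$u_j=\frac{e_i-g_i}{1-g_i(i)}.$$

Then $u_j(i_j)=1$, its other entries are at most $2\alpha$ in absolute value, and $\|u_j\|\le3/2$. In particular, $u_j^\top Wu_j\le9w/4$.

Now let $J'$ refer to the heavier half, and let $\bar e,\bar g$ be the averages of $e_k,g_k$ over $k\in J'$. The vector

$$p_k=e_k-\bar e-(g_k-\bar g)$$

is orthogonal to $\mathcal Z$ and has $p_k(k)\ge3/4$, so $p_k^\top Wp_k\ge9w/16$. If $u_j^\top Wu_j>0$, define

$$\kappa_k=\Big(\frac{u_j^\top Wu_j}{p_k^\top Wp_k}\Big)^{1/2}\in(0,2],$$

and draw $k\in J'$ with probability proportional to $1/\kappa_k$. Otherwise take any $k\in J'$ and $\kappa_k=0$. Put $\sigma_j=\kappa_kp_k$, and remove $i_j$ and $k$ from the free rows. In both cases,

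$$u_j,\sigma_j\perp\mathcal Z,\qquad(\sigma_j+u_j)^\top W(\sigma_j-u_j)=0. \tag{8}$$

Answer the call by solving (7) with the matrix

$$B_j'=B_{j-1}+(\sigma_j-u_j)v_{j-1}^\top.$$

Let $d_j$ be the solution and put $z_j=WB_j'd_j-y$. Choose a unit vector $v_j$ orthogonal to $v_0,\dots,v_{j-1}$ and $d_1,\dots,d_j$, and set

$$B_j=B_j'+(\sigma_j+u_j)v_j^\top.$$

The final matrix is

$$B=B_T=e_0v_0^\top+\sum_{j=1}^T\big[u_j(v_j-v_{j-1})^\top+\sigma_j(v_j+v_{j-1})^\top\big]. \tag{9}$$

*Consistency.* Since $v_l\perp d_j$ for $l\ge j$, we have $Bd_j=B_j'd_j$. In round $j$, the vector $z_j$ lies in $\mathcal Z+\operatorname{span}\{W(\sigma_j-u_j)\}$. By (8), it is orthogonal to $\sigma_j+u_j$, and also to all later $u_l,\sigma_l$. Hence $B^\top z_j=B_j'^\top z_j$. Every answer is therefore exact for $B$, whatever the outcome of the draws.

*The corrections.* In round $j$, write

$$\sigma_j=\kappa_ke_k+\rho_j,\qquad\rho_j=-\kappa_k\bar e-\chi_j,\qquad\chi_j=\kappa_k(g_k-\bar g).$$

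Here $\|\kappa_k\bar e\|_\infty\le8/m$ and $\|\chi_j\|_\infty\le4\alpha$. Conditionally on earlier rounds, our choice of probabilities makes $\chi_j$ have mean zero. It either vanishes or satisfies

$$\mathbb E\,\chi_j(l)^2=\frac{\sum_k\kappa_k(g_k(l)-\bar g(l))^2}{\sum_k\kappa_k^{-1}}\le\frac{16\alpha}{m}\le\frac{\alpha^2}{T}.$$

Using $e^t\le1+t+t^2$ for $|t|\le1$ in each round, we get

$$\mathbb E\exp\Big(\pm\frac1{4\alpha}\sum_{i\le j}\chi_i(l)\Big)\le e^{1/16}.$$

Apply Markov's inequality and a union bound over $j$, $l$ and the sign. With positive probability, all these sums are at most $4\alpha\log(4mT)$ in absolute value. Fix such an outcome. Then

$$\Big\|\sum_{i\le j}\rho_i\Big\|_\infty\le9\alpha\log m\le\frac1{20T}\qquad(j\le T). \tag{10}$$

*Admissibility.* In any row, at most one round contributes a large entry, which is $1$ or $\kappa_k\le2$. The remaining contributions to $u_j$ and $\sigma_j$ are at most $2\alpha$ and $5\alpha$. By (9), each row has norm at most $2(2+7\alpha\sqrt T)\le5$. For $z=6T\sum_{j=0}^Tv_j$, (10) gives

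$$Bz=6Te_0+12T\sum_j\sigma_j\ge\hat b.$$

*Failure of the output.* Suppose that $Bx\ge\hat b-\mathbf 1$. Put

$$t_j=v_j^\top x,\qquad\Delta_j=t_j-t_{j-1},\qquad U=\sum_j\max\{-\Delta_j,0\}.$$

Then $t_0\ge6T-1$, while $t_T=0$ because $x=d_T$. Therefore

$$t_0\le U,\qquad t_0+\sum_j|\Delta_j|=2U.$$

The vector $\sigma_j$ and all later $u_l,\sigma_l$ vanish in row $i_j$. The inequality in that row reads

$$\Delta_j+\sum_{l<j}u_l(i_j)\Delta_l+\sum_{l<j}\rho_l(i_j)(t_l+t_{l-1})\ge-2.$$

Expand the last sum in $t_0,\Delta_1,\Delta_2,\dots$. Each coefficient consists of two sums of consecutive $\rho_l(i_j)$, so (10) bounds its absolute value by $1/(5T)$. Consequently

$$-\Delta_j\le2+\Big(2\alpha+\frac1{5T}\Big)2U\le2+\frac U{2T}.$$

Summing over the negative $\Delta_j$ gives $U\le4T$. This contradicts $U\ge t_0\ge6T-1$. $\square$

**COROLLARY 5.3.** *For affine monotone $f$ and admissible $(A,b)$, the optimal worst-case number of exact calls with which a deterministic method finds an $(\epsilon,\delta)$-solution is*

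$$\min\{n,\sqrt m,(D/\delta)^{2/3}\},$$

*up to factors polynomial in $\ell$ and an additive constant.*

*Proof.* Theorem 5.2 gives the lower bound, and Theorem 4.3 attains the last term. The first is attained because $n$ products determine $A$.

For the middle term, we use the path-following methods of [18, Chapters 3 and 7] for linear objectives and affine monotone mappings. Starting from $(x,s)=(0,2D)$, first minimize $s$ to accuracy $\delta/2$ subject to

$$Ax+s\mathbf 1\ge b,\qquad\|x\|\le3D/2,\qquad-D\le s\le3D.$$

This gives the center of a ball of radius $\delta/2$ inside $\{x\mid Ax\ge b-\delta\mathbf 1,\ \|x\|\le2D\}$. Then solve the variational inequality on this set to gap $\epsilon$. Both logarithmic barriers have parameter $O(m)$, so both stages take $O(\sqrt m\,\ell)$ Newton steps. Each Newton matrix has the form (1), with at most one additional row and column, and so each step takes $O(1)$ calls. $\square$

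### 5.2. Randomized methods

Random products would expose the large rows of (9). Against randomized methods we instead spread each link thinly over many Gaussian rows. The next lemma shows that one weakly modified row cannot be detected. Its proof uses truncated likelihood ratios, a technique applied to matrix queries in [20].

**LEMMA 5.4.** *Let $Z$ be an $m_0\times n$ standard Gaussian matrix, let $i$ be an independent uniform row index, and fix $\mu\in R^n$ with $\|\mu\|^2\le n$. A deterministic procedure makes a bounded number of adaptive products with its input matrix, at most $l\ge1$ of them from the left. Suppose that, on every input, the span $X$ of its right vectors satisfies $\|\Pi_X\mu\|\le1$. Then its transcripts on $Z$ and on $Z+e_i\mu^\top$ differ in total variation by at most $4(nl/m_0)^{1/6}$.*

*Proof.* Put $a=(nl/m_0)^{1/3}$. We may assume $a\le1$. Let $\mathcal Y$ be the span of the left vectors, and let $\mathbb E$ and $\mathbb P$ refer to the input $Z$.

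Each product reveals a new orthogonal component of the input, in a subspace determined by earlier answers. Hence the likelihood ratio of the transcript for a fixed shift $\Theta$ is

$$\Lambda_\Theta=\exp\big(\langle\hat\Theta,Z\rangle-\tfrac12\|\hat\Theta\|_F^2\big),\qquad\hat\Theta=\Theta-(I-\Pi_{\mathcal Y})\Theta(I-\Pi_X).$$

In particular, $\Lambda_\Theta\Lambda_{\Theta'}=\Lambda_{\Theta+\Theta'}\exp\langle\hat\Theta,\hat\Theta'\rangle$ and $\mathbb E\Lambda_{\Theta+\Theta'}=1$. For $\Theta_i=e_i\mu^\top$,

$$\langle\hat\Theta_i,\hat\Theta_k\rangle=1_{i=k}\|\Pi_X\mu\|^2+(\Pi_{\mathcal Y})_{ik}\|(I-\Pi_X)\mu\|^2. \tag{11}$$

Let $C_i$ be the event that $(\Pi_{\mathcal Y})_{ii}\le a/n$ at the end of the run. Since the trace of $\Pi_{\mathcal Y}$ is at most $l$, this fails for at most a fraction $a^2$ of the indices. On $C_i\cap C_k$, expression (11) is at most $1_{i=k}+a$.

Stop the procedure just before any product that would violate $C_i$. The stopped transcript determines whether $C_i$ fails, and by (11) its likelihood ratio has second moment at most $e^2$. By the Cauchy–Schwarz inequality, $C_i$ fails under the shift $\Theta_i$ with probability at most $e\sqrt{\mathbb P(C_i^c)}$.

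Thus $\Lambda=m_0^{-1}\sum_i\Lambda_{\Theta_i}1_{C_i}$ satisfies

$$\mathbb E\Lambda\ge1-ea,\qquad\mathbb E\Lambda^2\le e^a+e^2/m_0,$$

and so $\mathbb E(\Lambda-1)^2\le16a$. The full likelihood ratio is at least $\Lambda$. The total variation distance is therefore at most $\mathbb E\max\{1-\Lambda,0\}\le4\sqrt a$. $\square$

**THEOREM 5.5.** *There is an absolute constant $T_0$ with the following property. Let $T\ge T_0$ be an integer, let $0<\eta\le1/10$, and let*

$$D/\delta\ge221\,T^2,\qquad n=\lceil T^5/\eta\rceil,\qquad m=2n^{16}+1.$$

*For every randomized method making fewer than $T$ calls, there are an admissible $(A,b)$ and a way of answering the solves with accuracy $\eta$ such that the output satisfies $Ax\ge b-\delta\mathbf 1$ with probability less than $1/2$.*

*Proof.* Below, $o(1)$ refers to $T\to\infty$, uniformly in $\eta$.

*Solves can be replaced by left products.* We use a subspace embedding [19]. Given (1), draw a $p\times m$ standard Gaussian matrix $\Gamma$, with $p=\lceil400n/\eta^2\rceil$. From $p$ left products, form

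$$\tilde P=p^{-1}(\Gamma W^{1/2}A)^\top(\Gamma W^{1/2}A)+\nu I,\qquad d=(G+\tilde P)^{-1}q.$$

Lemma 2.5, applied on the range of $W^{1/2}A$, gives $\|P^{-1/2}(\tilde P-P)P^{-1/2}\|\le\eta/4$ with probability at least $1-2e^{-n/2}$. In that case $\|d\|_P\le\frac43\|q\|_{P^{-1}}$. The residual is $(P-\tilde P)d$, so $d$ has accuracy $\eta$.

Answer with this $d$ whenever it has accuracy $\eta$, and exactly otherwise. With probability $1-o(1)$, the run agrees with one that uses only products, at most $n^3$ of them from the left. We analyze the latter run. We may suppose that it has exactly $T$ right vectors, the last being its output. Let $X_k$ be the span of the first $k$.

*The instance.* Put $m_0=n^{16}$, $s=16n$, $\beta=1/(4\sqrt T)$ and $t=26T^{3/2}$. Take independent standard Gaussian $Z\in R^{m_0\times n}$ and $v_0,\dots,v_T\in R^n$, and independent uniform row indices $i_{jk}$. Define

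$$B=Z+\beta\sum_{j=1}^T\sum_{k=1}^s e_{i_{jk}}(v_j-v_{j-1})^\top,\qquad A=\frac1{3\sqrt n}\begin{pmatrix}v_0^\top\\B\\-B\end{pmatrix},\qquad b=\delta\begin{pmatrix}t\\-\mathbf 1\\-\mathbf 1\end{pmatrix}.$$

Give $v_0$ to the method, and divide all points by $3\sqrt n\,\delta$. Feasibility then means $v_0^\top x\ge t$ and $\|Bx\|_\infty\le1$.

By Lemma 2.5 and union bounds, the following hold with probability $1-o(1)$:

1. The indices $i_{jk}$ are distinct, and all $v_j$ and all rows of $Z$ have norm at most $2\sqrt n$.
2. The least-norm solution $z$ of $v_j^\top z=t$, $0\le j\le T$, has $\|z\|\le2t\sqrt{(T+1)/n}$ and $\|Zz\|_\infty\le1$.
3. The unmodified rows of $B$ form a matrix with least singular value at least $\sqrt{m_0}/2$.
4. For each $j$, the average of the rows $i_{j1},\dots,i_{js}$ of $Z$ has norm at most $1/2$.

For the second part of item 2, note that $z$ is independent of $Z$ and $\|z\|^2=O(n^{-1/5})$. Since $Bz=Zz$ and $6t\sqrt{T+1}\le221T^2$, items 1 and 2 make the instance admissible.

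A successful output has $v_0^\top x\ge t-1$ and $\|Bx\|_\infty\le2$. Item 3 gives $\|x\|\le4$. Averaging the rows of link $j$ and using item 4, we get $\beta|(v_j-v_{j-1})^\top x|\le4$. Hence

$$v_T^\top x\ge t-1-16T^{3/2}>8\sqrt T.$$

Success therefore implies $\|\Pi_{X_T}v_T\|>2\sqrt T$.

*The method cannot move ahead of the chain.* Call time $k$ *exceptional* if $\|\Pi_{X_k}v_j\|>2\sqrt T$ for some $j\ge k$. We bound the probability that $k$ is the first exceptional time.

Condition on the random choices of the method and of the embeddings, and on vectors $v_j$ of norm at most $2\sqrt n$. Stop the run before answering right product $k$, or before answering an earlier exceptional one. For $j\ge k$, the vector $\mu=\beta(v_j-v_{j-1})$ has $\|\mu\|^2\le n$, and its projection on the answered right vectors has norm at most one.

We may thus delete the terms of $B$ with $j\ge k$ one at a time, applying Lemma 5.4 conditionally on the other indices. There are at most $Ts$ such terms, so the probability changes by at most

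$$4Ts\,(n^4/m_0)^{1/6}=64T/n.$$

After these deletions, the unstopped run is independent of $v_k,\dots,v_T$. By Lemma 2.5, time $k$ is then exceptional with probability at most $Te^{-T/2}$.

Summing over $k$ shows that an exceptional time occurs with probability $o(1)$. The instance is therefore admissible with probability $1-o(1)$, and the method succeeds with probability $o(1)$. Fixing a suitable instance and suitable matrices $\Gamma$ completes the proof. $\square$

## 6. Concluding remarks

For affine monotone mappings, the deterministic cost of replacing constrained subproblems by products and systems (1) is $\min\{n,\sqrt m,(D/\delta)^{2/3}\}$, up to logarithmic factors. Algorithm 3.1 attains the last term. For a mapping with Lipschitz Jacobian it needs an additional term with exponent $2/5$, the exponent of the optimal second-order methods that solve constrained subproblems.

The algorithm asks for more than that of [10]. It requires (2) and known bounds $D,M,L_1,L_2$, and its systems contain $A^\top WA$ and need not be well conditioned. We have not tested it numerically.

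The lower bounds concern access through calls, and do not cover methods that read the entries of $A$ free of charge. Determinism matters in Theorem 5.2, since its instances can have $n=2T+1$, while the randomized method of [14] uses about $\sqrt n$ systems. For randomized methods with solves of fixed accuracy and only polylogarithmic dependence on the size of the problem, our results place the optimal exponent of $D/\delta$ between $1/2$ and $2/3$. We have not determined it.
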